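# Shapes then Heights: A Short Proof that REC-BP is Max-Product Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Darwiche characterized the fixed points of max-product belief propagation as the REC-BP compensations of a fully disconnected relaxation. We give a short, self-contained proof of both directions of this theorem, including its prescribed normalization. First, we read the REC-BP equation up to additive constants, and one cancellation turns it into the max-product equation. We then restore the constants by comparing maxima. We also give a direct proof of the upper bounds for REC-I compensations, and we show by example that the accompanying optimality test does not extend to REC-BP.

## 1 Introduction

One way to approximate a maximum a posteriori (MAP) problem is to cut a graphical model into tractable pieces, and to add unary factors that stand in for the lost connections. Choi and Darwiche [1] proposed two conditions on these factors, called REC-BP and REC-I. Their main result, Theorem 1 of [1], says that when the model is cut completely, the solutions of REC-BP correspond to the fixed points of max-product belief propagation.

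We prove this result in two steps, using the fact that two functions are equal when they have the same *shape* (they differ by a constant) and the same *height* (maximum). First, the two sides of the REC-BP equation have the same shape exactly at a max-product fixed point. Second, an explicit shift of the parameters gives them the same height. The proof uses no derivatives, does not follow the iterations of an algorithm, and does not rely on the exactness of belief propagation on trees.

The Appendix contains all proofs, and none of them invokes an outside result. Section 6 compares the argument with earlier work and states the limits of that comparison.

## 2 MAP Values and Max-Product

Consider a factor graph $\mathcal M$ with nonnegative factors $\psi_a(\mathbf X_a)$, over finitely many variables with finitely many states. For a partial assignment $\mathbf z$, put

$$\mathsf{map}(\mathbf z)=\max_{\mathbf x\sim\mathbf z}\sum_a\log\psi_a(\mathbf x_a),$$

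where $\mathbf x$ ranges over the complete assignments that agree with $\mathbf z$. The unrestricted maximum is $\mathsf{map}^\star$. Factors may contain zeros, but $\mathsf{map}^\star$ is finite, since $\mathcal M$ defines a distribution.

We write $f\simeq g$ when $f$ equals $g$ plus a real constant. In logarithmic form, a *fixed point* of max-product is a family of messages satisfying, on every edge $(i,a)$,

$$\mu_{i\to a}(x)\simeq\sum_{a'\ni i,\ a'\neq a}\mu_{a'\to i}(x),\tag{1}$$

$$\mu_{a\to i}(x)\simeq\max_{\mathbf x_a:\,x_i=x}\Big[\log\psi_a(\mathbf x_a)+\sum_{j\in a,\ j\ne i}\mu_{j\to a}(x_j)\Big].\tag{2}$$

The *max-marginal* of $X_i$ is proportional to $\exp\sum_{a\ni i}\mu_{a\to i}$. Adding constants to the messages preserves the fixed-point equations and, up to scale, the max-marginals.

## 3 Relaxation

An *equivalence constraint* $X\equiv Y$ is a factor equal to 1 when its two variables agree, and to 0 when they do not. To *relax* it is to remove it. Throughout, $k$ constraints are relaxed, and an assignment satisfying all of them is *valid*.

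Each relaxed constraint has two *ends*, $u$ and $\bar u$, located at variables $X_u$ and $X_{\bar u}$. A variable that takes part in several constraints carries a separate end for each.

The fully disconnected relaxation of [1] is obtained as follows. For each edge $(i,a)$, substitute a new clone $X_i^a$ for $X_i$ in $\psi_a$, and add the constraint $X_i\equiv X_i^a$. This preserves the MAP values. Then relax all the added constraints. Each remaining *component* $C$ is either a single factor $\psi_C$ with its variables, or a lone variable, in which case we set $\psi_C=1$. Distinct components share no variables.

## 4 Compensation

A *compensation* adds to the relaxed model a log factor $\theta_u(X_u)$ at each of the $2k$ ends. These *parameters* are real-valued unless we say otherwise. We denote the MAP values of the compensated model by $\mathsf{c\text{-}map}(.)$, and abbreviate

$$c_u(x)=\mathsf{c\text{-}map}(X_u=x).$$

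The REC-BP condition, Equation 3 of [1], requires that at every end

$$c_u=\theta_u+\theta_{\bar u}+\gamma,\qquad\text{where }\gamma=\tfrac{k}{1+k}\,\mathsf{c\text{-}map}^\star.\tag{3}$$

The REC-I condition, Equation 4 of [1], requires instead that

$$c_u=(1+k)(\theta_u+\theta_{\bar u}).\tag{4}$$

### 4.1 Intuitions: Parameters as Messages

Think of $\theta_u$ as the message entering a component at the end $u$. For the constraint $X_i\equiv X_i^a$, the parameter on $X_i$ is then $\mu_{a\to i}$, and the parameter on the clone is $\mu_{i\to a}$.

For a component $C$ and a variable $Y$ in it, define

$$F_C=\log\psi_C+\sum_{u\text{ in }C}\theta_u(X_u),\qquad b_Y(y)=\max_{\mathbf x_C:\,Y=y}F_C(\mathbf x_C).$$

For an original variable, $b_{X_i}$ is the sum of the incoming messages, so $\exp b_{X_i}$ is its max-marginal.

Let $m_u$ be defined like $b_{X_u}$, but with the term $\theta_u$ left out of $F_C$. This term is fixed once $X_u$ is, so

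$$b_{X_u}=\theta_u+m_u.\tag{5}$$

By definition, $m_u$ is the right side of Equation 1 when $u$ is at $X_i$, and the right side of Equation 2 when $u$ is at $X_i^a$. In both cases the left side is $\theta_{\bar u}$. The fixed-point equations therefore read

$$m_u\simeq\theta_{\bar u}\quad\text{for every end }u.\tag{6}$$

### 4.2 Intuitions: One Common Height

Equation 6 leaves constants free, whereas Equation 3 prescribes them. Moreover, shifting one parameter changes $\gamma$ and every $c_u$. A prescribed normalization cannot be taken for granted. For instance, rescaling a sum-product fixed point to solve the unnormalized equations can fail on a graph with one cycle [2].

Here the problem is easy because all the functions $c_u$ have the same height, $\mathsf{c\text{-}map}^\star$. The heights in Equation 3 thus agree precisely when each sum $\theta_u+\theta_{\bar u}$ has height $\frac1{1+k}\mathsf{c\text{-}map}^\star$. This can be arranged without looking at the graph.

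### 4.3 General Properties

We can now state Theorem 1 of [1], with the correspondence made explicit.

**Theorem 1** *Suppose that relaxing $k$ equivalence constraints leaves $\mathcal M$ fully disconnected, and identify parameters with messages as above.*

*(a) Parameters that satisfy Equation 3 form a fixed point of max-product on $\mathcal M$.*

*(b) Every fixed point of max-product on $\mathcal M$ satisfies Equation 3, once its messages are suitably normalized.*

*In both cases, $\exp\{\mathsf{c\text{-}map}(X_i=x)\}$ is proportional to the max-marginal of $X_i$ at that fixed point, for every variable $X_i$.*

The theorem also holds if $\mathcal M$ already contains the equivalence constraints and max-product treats them as ordinary factors. Part (b) further allows messages that vanish at some states, which give parameters equal to $-\infty$. Part (a) allows such parameters when Equation 3 is taken in its update form. We check these points after the proof.

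The next result applies to any relaxation, fully disconnected or not. It contains Theorems 3 and 4 of [1], and the REC-I case of Theorem 2 of [1].

**Theorem 2** *Consider a compensation for $k$ relaxed constraints.*

*(a) Under Equation 4, $\mathsf{map}(\mathbf z)\le\frac1{1+k}\mathsf{c\text{-}map}(\mathbf z)$ for every partial assignment $\mathbf z$. In particular, $\mathsf{map}^\star\le\frac1{1+k}\mathsf{c\text{-}map}^\star$.*

*(b) Under Equation 3 or 4, a valid optimum $\mathbf x^\star$ of the compensation has $\mathsf{map}(\mathbf x^\star)=\frac1{1+k}\mathsf{c\text{-}map}^\star$. It is optimal for $\mathcal M$ under Equation 4, and also under Equation 3 if $k=1$.*

Theorem 2 of [1] asserts optimality under Equation 3 for every $k$. That assertion is false, as we show next. Theorem 1 does not depend on it.

## 5 An Example

Join two binary variables by three copies of a factor with

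$$\log\psi(0,0)=0,\qquad\log\psi(0,1)=\log\psi(1,0)=-1,\qquad\log\psi(1,1)=1.$$

Disconnect the model fully, so that $k=6$. Listing values at states 0 and 1, take $\theta_u=(0,-1)$ at each end on an original variable, and $\theta_u=(0,-2)$ at each end on a clone.

Every $F_C$ equals $0$ at the all-zero assignment and $-3$ at every other assignment. Hence $\mathsf{c\text{-}map}^\star=\gamma=0$ and $c_u=(0,-3)=\theta_u+\theta_{\bar u}$, so Equation 3 holds. The unique optimum of the compensation is the all-zero assignment, which is valid and has value $0$ in $\mathcal M$. However, $\mathsf{map}^\star=3$.

This agrees with Theorem 1, since max-product fixed points are in general guaranteed only a form of local optimality [3].

## 6 Discussion

The theorem and the identification of parameters with messages are due to Choi and Darwiche. The closest earlier work is their edge-deletion semantics for sum-product belief propagation [4], reviewed in [5, 6, 7]. That route characterizes compensations by equations in the partial derivatives of the partition function, turns these equations into an iterative algorithm, and matches its iterates with messages. It also covers tree-structured relaxations. Its normalizing constants are arbitrary, so the particular $\gamma$ of Equation 3 needs a further argument.

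Our proof compares the two fixed-point conditions directly. One identity serves both kinds of message and both implications, and one comparison of maxima settles all $2k$ constants. The auxiliary appendix of [1] was not available to us. Our claim of simplicity is therefore made against the route just described, and we cannot exclude overlap with that appendix.

The individual ingredients have precedents. Cancelling a parameter is the step that produces the update equations in Section 5 of [1]. It also underlies the consistency of beliefs at a fixed point [8, 9]. Treating variables and factors as the same kind of node is the viewpoint of Forney's normal graphs [10]. Adding half of a MAP value to every parameter is how [1] initializes its algorithm, and we apply that device at a fixed point instead. The amount $B$ in our shift is a max-product analogue of the corrected log partition function of [5]. Finally, the proof of Theorem 2 is an averaging argument of the kind used for tree-reweighted bounds [11].

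## A Proofs

**Proof of Theorem 1** The compensated objective is $\sum_C F_C$, and its terms share no variables. Fixing a variable $Y$ therefore affects the maximum of only one term, so $\mathsf{c\text{-}map}(Y=\cdot)\simeq b_Y$. This proves the claim about max-marginals. With Equation 5, it also gives $c_u\simeq\theta_u+m_u$. Cancelling $\theta_u$, we see that the fixed-point condition $m_u\simeq\theta_{\bar u}$ is equivalent to

$$c_u\simeq\theta_u+\theta_{\bar u}.\tag{7}$$

Equation 3 implies Equation 7, which proves (a).

For (b), Equation 7 holds at every end, and it continues to hold when constants are added to the parameters. Shift one parameter of each constraint so that $\max(\theta_u+\theta_{\bar u})=0$, and call the resulting MAP value of the compensation $B$. Now add $B/2$ to each of the $2k$ parameters. Afterwards,

$$\max(\theta_u+\theta_{\bar u})=B,\qquad\max c_u=\mathsf{c\text{-}map}^\star=(1+k)B,\qquad\gamma=kB.$$

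The two sides of Equation 3 differ by a constant, and both have maximum $(1+k)B$. Hence they are equal. $\square$

**Equivalence constraints as factors.** Suppose that $\mathcal M$ itself contains the $k$ constraints, and that relaxing them leaves each variable in at most one factor. Let $\theta_u$ be the message from a constraint to $X_u$, and let $h_Y$ be the sum of the $\theta_u$ located at $Y$. Equations 1 and 2 then determine all other messages, up to constants:

- A variable $Y$ sends $h_Y$ to its factor $\psi_C$, if it has one.
- That factor returns $\max_{\mathbf x_C:\,Y=y}[\log\psi_C+\sum_{Z\ne Y}h_Z]$, where $Z$ ranges over the variables of $C$.
- The messages into $Y$ thus sum to $b_Y$, and $X_u$ sends $m_u$ to its constraint.

By Equation 2, an equivalence factor forwards a message unchanged. The only remaining conditions are therefore $\theta_{\bar u}\simeq m_u$. This is Equation 6, and the proof above applies as written.

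**Messages with zeros.** Now allow the value $-\infty$ in log messages and parameters, provided that no max-marginal vanishes identically. Equivalently, each $F_C$ has a finite maximum. The proof of (b) is unchanged, since passing from Equation 6 to Equation 7 only adds $\theta_u$.

Part (a) subtracts $\theta_u$, as does [1] when it rewrites Equation 3 in the update form

$$\theta_{\bar u}=(c_u-\theta_u)-\gamma.$$

For infinite parameters, read $c_u-\theta_u$ as the MAP value computed with the factor $\theta_u$ omitted. This function is $\simeq m_u$, so the update form implies Equation 6. Conversely, at a fixed point normalized as in (b), the two sides of the update form differ by a constant. They agree at a state maximizing $c_u$, where all terms are finite, so they agree everywhere. Both directions thus hold for the update form.

Some such convention is necessary. In a positive factor graph with every edge deleted, choose any valid assignment, and let each $\theta_u$ be $0$ at the chosen state and $-\infty$ elsewhere. Equation 7 holds, and so does the uncancelled Equation 3 after shifting. Yet max-product on a positive factor graph has only positive max-marginals.

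**Proof of Theorem 2** For a constraint $e$ with ends $u,\bar u$, write $s_e=\theta_u+\theta_{\bar u}$. A valid assignment $\mathbf x$ gives both ends a common state $x_e$, and

$$\mathsf{map}(\mathbf x)=\mathsf{c\text{-}map}(\mathbf x)-\sum_e s_e(x_e),\qquad c_u(x_e)\ge\mathsf{c\text{-}map}(\mathbf x).\tag{8}$$

(a) Suppose that $\mathsf{map}(\mathbf x)$ is finite, so that $\mathbf x$ is valid. By Equations 4 and 8, each of the $k$ terms $s_e(x_e)$ is at least $\frac1{1+k}\mathsf{c\text{-}map}(\mathbf x)$. Hence $\mathsf{map}(\mathbf x)\le\frac1{1+k}\mathsf{c\text{-}map}(\mathbf x)$. The same inequality is trivial when $\mathsf{map}(\mathbf x)=-\infty$. Maximizing over $\mathbf x\sim\mathbf z$ proves the bound.

(b) At a valid optimum, $c_u(x_e^\star)=\mathsf{c\text{-}map}^\star$. Either of Equations 3 and 4 then gives $s_e(x_e^\star)=\frac1{1+k}\mathsf{c\text{-}map}^\star$, and Equation 8 gives $\mathsf{map}(\mathbf x^\star)=\frac1{1+k}\mathsf{c\text{-}map}^\star$. Under Equation 4, this value meets the bound of (a). Under Equation 3 with $k=1$, every valid $\mathbf x$ satisfies

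$$\mathsf{map}(\mathbf x)\le c_u(x_e)-s_e(x_e)=\gamma=\tfrac12\mathsf{c\text{-}map}^\star=\mathsf{map}(\mathbf x^\star).\qquad\square$$
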